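# Optimal control of uniformly heated granular fluids beyond linear response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fastest connection between two non-equilibrium steady states (NESSs) of a uniformly heated granular gas with bounded driving. Ruiz-Pino and Prados proved that, for the linearised first Sonine equations, the optimal control is bang-bang with one switching. We prove this for the non-linear first Sonine equations of inelastic hard spheres, for all dimensions $d\geq2$, all inelasticities, all finite bounds and all temperature jumps. The connection exists exactly when the target driving lies strictly between the bounds, and the optimal control is then unique. Two further results delimit this picture. For inelastic Maxwell molecules it fails beyond an explicit inelasticity threshold, where deep cooling with wide bounds requires a singular arc. For the untruncated hard-sphere kinetic equation, no bounded driving connects NESSs with different drivings in finite time. Matching their first $n$ even moments takes a time at least of order $n^{1/3}$, with an explicit asymptotic constant that does not depend on the bounds.

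## I. Introduction

A granular gas loses kinetic energy in every collision, and it keeps moving only if it is driven. In the uniformly heated gas, the driving consists of independent white-noise forces of intensity $\chi$ [1,2]. For constant $\chi$ there is a non-equilibrium steady state (NESS), whose velocity distribution is not Gaussian. The usual reduced description is the first Sonine approximation, which follows the granular temperature $T$ and the excess kurtosis $a_2$ through two coupled non-linear equations [3,4].

A time-dependent driving can shorten the passage from one NESS to another; see Ref. [5] for a review of such shortcuts. Prados [6] posed the minimum-time problem for the granular gas and constructed two-step bang-bang protocols for an unlimited thermostat, $0\leq\chi<\infty$. Ruiz-Pino and Prados [7] considered bounds $\chi_{\min}\leq\chi\leq\chi_{\max}$. For the equations linearised about the target, they deduced from a theorem on linear systems [8] that the optimal control is bang-bang with one switching. They also found the order of the bangs and the range of bounds that allow the connection. For the non-linear equations, they compared two-step protocols with longer sequences of bangs in the limit $\chi_{\min}=0$, $\chi_{\max}=\infty$.

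More recently, Ríos-Monje *et al.* [9] treated the non-linear equations with finite bounds. They determined the extreme values of the kurtosis that can be prepared at a given temperature, and excluded singular arcs for that problem. There the final time is free and is not minimised.

To our knowledge, the non-linear minimum-time problem with finite bounds has remained open. Linearity of the equations in $\chi$ does not settle it, since it neither excludes singular arcs nor limits the number of switchings. The standard one-switching criterion for planar systems [10] requires the drift and the control field to be linearly independent, and this fails at every NESS.

In this work, we solve the problem for the hard-sphere first Sonine equations with no smallness assumption (Theorem 1). The end points need not be stationary, provided that their scaled kurtosis lies in a strip containing the Gaussian, steady and freely cooling values. We also determine the whole set of states reachable at each time. The main step is the construction of a field of cones that every driving preserves. Invariant cones are a standard tool for monotone and differentially positive systems [11,12].

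We then ask how far the one-switching picture extends. For inelastic Maxwell molecules, where the equations for $T$ and $a_2$ are exact, we find the sharp inelasticity threshold at which it breaks down (Theorem 2). For the full hard-sphere kinetic equation with bounded driving, we show that the exponential moments of the velocity record the past driving (Theorem 3). This forbids exact connections and yields speed limits (Theorem 4).

The paper is organised as follows. Section II introduces the model. Section III states the main theorem and derives the optimal controls. The order of the bangs is obtained in Sec. IV, and the connection time is discussed in Sec. V. Section VI concerns the Maxwell gas and the kinetic equation, and Sec. VII discusses the results. The longer estimates are in the Appendices.

## II. The model

We consider smooth hard spheres in dimension $d\geq2$, with restitution coefficient $0\leq\alpha<1$. We use the dimensionless variables of Ref. [7], in which the target temperature and the target driving equal one. Let $A=a_2/a_2^{\rm s}$, where

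$$a_2^{\rm s}=\frac{16(1-\alpha)(1-2\alpha^2)}{73+56d-24d\alpha-105\alpha+30(1-\alpha)\alpha^2}$$

is the steady kurtosis. The first Sonine equations are [3,4,7]

$$\dot T=\beta\chi-T^{3/2}(1+\varepsilon A),\qquad \dot A=2T^{1/2}[B-(B-1)A]-\frac{2\chi A}{T},\tag{1}$$

with $\varepsilon=3a_2^{\rm s}/16$, $\beta=1+\varepsilon$ and

$$B=\frac{73+56d-24d\alpha-105\alpha+30(1-\alpha)\alpha^2}{16(1-\alpha)(3+2d+2\alpha^2)}.\tag{2}$$

At $\alpha=1/\sqrt2$, where $a_2^{\rm s}=0$, the scaled equations are understood by continuity. The NESS for a constant driving $\chi>0$ is $T=\chi^{2/3}$, $A=1$. Appendix A shows that

$$B\geq\frac{185}{112}>1.65,\qquad |\varepsilon|B\leq\frac3{112},\qquad |\varepsilon|<\frac1{60}.\tag{3}$$

Our state space is the strip

$$\mathcal S=\{T>0,\ 0\leq A\leq3\}.$$

It contains the Gaussian value $A=0$ and the homogeneous cooling value $A=B/(B-1)$. For $\chi\geq0$ we have $\dot A>0$ at $A=0$ and $\dot A<0$ at $A=3$. Also, $-2T^{3/2}\leq\dot T\leq\beta\chi$ in $\mathcal S$. Hence, for bounded measurable $\chi\geq0$, solutions starting in $\mathcal S$ exist for all positive times and stay in $\mathcal S$.

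The quantity $T^2A^\beta$ is conserved during an infinitely strong heating [6,7]. This suggests the coordinates

$$x=(T,y),\qquad y=T^pA,\qquad p=2/\beta,$$

in which Eq. (1) becomes

$$\dot T=\beta\chi-T^{3/2}(1+\varepsilon A),\qquad \dot y=T^{p+1/2}h(A),\tag{4}$$

where $A=yT^{-p}$ and $h(A)=(1-A)(2B+p\varepsilon A)$. The driving now appears only in the first equation, with a constant coefficient. In $\mathcal S$, the sign of $\dot y$ is that of $1-A$.

## III. Optimal control in the non-linear regime

A *protocol* is a measurable function $\chi(t)$ with values in $[\chi_{\min},\chi_{\max}]$. Protocols that agree almost everywhere are identified. Following Ref. [7], a protocol is *CH* (cooling–heating) if it equals $\chi_{\min}$ before some time $t_J$ and $\chi_{\max}$ afterwards. It is *HC* if the order is reversed. We allow either window to be empty.

**Theorem 1.** *Let $d\geq2$, $0\leq\alpha<1$ and $0\leq\chi_{\min}<\chi_{\max}<\infty$. Consider Eq. (1) and two states $x_{\rm i}\neq x_{\rm f}$ in $\mathcal S$.*

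*(a) If some protocol takes $x_{\rm i}$ to $x_{\rm f}$, then exactly one does so in the minimum time $t_{\rm f}$. It is CH or HC.*

*(b) Let $x_{\rm f}=(1,1)$ be the target NESS, and let $\chi_{\min}<1<\chi_{\max}$. Then $x_{\rm f}$ can be reached from every $x_{\rm i}$. The optimal protocol is the only CH or HC protocol, of any duration, that takes $x_{\rm i}$ to $x_{\rm f}$.*

*(c) A NESS of temperature $T_{\rm i}\neq1$ can be taken to the target NESS if and only if $\chi_{\min}<1<\chi_{\max}$. The optimal protocol then switches exactly once. If $T_{\rm i}>1$, it is CH and $A>1$ on $(0,t_{\rm f})$. If $T_{\rm i}<1$, it is HC and $A<1$ on $(0,t_{\rm f})$.*

Parts (a) and (b) are proved in this section, and part (c) in Sec. IV.

### A. Response to a pulse of driving

The variational equations of Eq. (4) along an arbitrary trajectory are

$$\begin{aligned}\frac{d}{dt}\delta T&=-T^{1/2}\left[\tfrac32+\left(\tfrac32-p\right)\varepsilon A\right]\delta T-\varepsilon T^{3/2-p}\,\delta y,\\ \frac{d}{dt}\delta y&=T^{p-1/2}q(A)\,\delta T+T^{1/2}h'(A)\,\delta y,\end{aligned}\tag{5}$$

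where $q=(p+\tfrac12)h-pAh'$. The following lemma is proved in Appendix A.

**Lemma 1.** *Take a trajectory in $\mathcal S$ with any bounded measurable driving $\chi\geq0$. Suppose that a solution of Eq. (5) satisfies*

$$\delta T>0,\qquad 0\leq\delta y\leq14B\,T^{p-1}\delta T$$

*at time $\tau$. Then $\delta T>0$ and $\delta y>0$ for all $t>\tau$.*

Let $\Phi(t,\tau)$ be the propagator of Eq. (5), so that $\det\Phi>0$. Put $e_1=(1,0)$ and

$$R(t,\tau)=(R_T,R_y)=\Phi(t,\tau)e_1.$$

The derivative of the final state with respect to the driving is

$$\delta x(t)=\beta\int_0^tR(t,\tau)\,\delta\chi(\tau)\,d\tau.\tag{6}$$

By Lemma 1, both components of $R(t,\tau)$ are positive for $t>\tau$. We shall use three consequences.

**(P1)** *$T(t)$ increases strictly if the driving is increased on a subset of $(0,t)$ of positive measure.* To see this, integrate Eq. (6) along the segment joining the two drivings.

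**(P2)** *For a fixed driving and an initial NESS, $T(t)$ increases strictly with $T_{\rm i}$.* Indeed, the tangent $(1,pT_{\rm i}^{p-1})$ to the curve of NESSs satisfies the hypothesis of Lemma 1.

**(P3)** *The slope $r(\tau)=R_y(t,\tau)/R_T(t,\tau)$ is strictly decreasing on $[0,t]$.* Indeed, for $\tau_1<\tau_2$,

$$\det[R(t,\tau_2),R(t,\tau_1)]=\det\Phi(t,\tau_2)\;R_y(\tau_2,\tau_1)>0.$$

### B. States reachable at a given time

Fix an initial state $x_0\in\mathcal S$ and a time $t>0$. Let $T_-<T_+$ be the temperatures produced at time $t$ by the constant drivings $\chi_{\min}$ and $\chi_{\max}$. By (P1) and continuity, each $\Theta\in[T_-,T_+]$ is produced by exactly one CH protocol and exactly one HC protocol. Denote their final values of $y$ by $y_-(\Theta)$ and $y_+(\Theta)$, respectively.

**Proposition 1.** *The set of states reachable at time $t$ is*

$$\{(\Theta,y):\ T_-\leq\Theta\leq T_+,\quad y_-(\Theta)\leq y\leq y_+(\Theta)\}.\tag{7}$$

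*Each point $(\Theta,y_\pm(\Theta))$ is reached at time $t$ by only one protocol.*

*Proof.* By (P1), the final temperature lies in $[T_-,T_+]$, and the extreme values require constant protocols. So let $T_-<\Theta<T_+$.

The set of protocols is weak-$*$ compact. The final state is weak-$*$ continuous, because the trajectories are uniformly Lipschitz and the integral form of Eq. (4) involves the driving only through its primitive. Hence some protocol $\chi$ minimises $y(t)$ subject to $T(t)=\Theta$.

Suppose that $\chi$ is not CH. Then there are $c>0$ and sets $E_1,E_2$ of positive measure, with $E_1$ entirely before $E_2$, such that $\chi\geq\chi_{\min}+c$ on $E_1$ and $\chi\leq\chi_{\max}-c$ on $E_2$. Consider the driving $\chi-u\mathbf 1_{E_1}+w\mathbf 1_{E_2}$. By Eq. (6) and the implicit function theorem, the constraint $T(t)=\Theta$ defines $w(u)$ near $u=0$, with

$$w'(0)=\frac{\int_{E_1}R_T}{\int_{E_2}R_T}>0.$$

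The perturbed driving is therefore a protocol for small $u>0$. By (P3),

$$\left.\frac{dy(t)}{du}\right|_{u=0}=\beta\left(\int_{E_1}R_T\right)\left[\frac{\int_{E_2}rR_T}{\int_{E_2}R_T}-\frac{\int_{E_1}rR_T}{\int_{E_1}R_T}\right]<0,$$

which contradicts minimality. Thus the CH protocol is the unique minimiser. Reversing the signs shows that the HC protocol is the unique maximiser.

To reach the intermediate values, take $\chi=\chi_{\max}$ on $[a,b]$ and $\chi=\chi_{\min}$ elsewhere. Let $a$ run from $0$ to the switching time of the CH protocol. By (P1), a unique $b(a)\in[a,t]$ gives $T(t)=\Theta$, and it depends continuously on $a$. This family joins the HC protocol to the CH protocol, so $y(t)$ takes every value in between. ∎

The switching times above solve strictly monotone equations that depend continuously on $(x_0,t)$. Therefore $T_\pm$ and $y_\pm$ are continuous in $(x_0,t)$, and we obtain a fourth property.

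**(P4)** *If a state satisfies all the inequalities in Eq. (7) strictly, it remains reachable after small changes of $t$ and of $x_0\in\mathcal S$.*

### C. Minimum-time protocols

*Proof of Theorem 1(a).* Weak-$*$ compactness shows that the minimum time $t_{\rm f}>0$ is attained. If $x_{\rm f}$ satisfied Eq. (7) strictly at time $t_{\rm f}$, then (P4) would make it reachable earlier. It therefore lies on the graph of $y_-$ or of $y_+$; these graphs meet at $\Theta=T_\pm$. Proposition 1 gives both the form of the protocol and its uniqueness. ∎

*Proof of Theorem 1(b).* The protocol $\chi=1$ keeps the system at $x_{\rm f}$, and it is neither CH nor HC. So, for $x_0=x_{\rm f}$ and any $t>0$, the state $x_{\rm f}$ satisfies Eq. (7) strictly. By (P4), for each $t>0$, a whole neighbourhood of $x_{\rm f}$ can be taken to $x_{\rm f}$ in time $t$.

Next, every trajectory with $\chi=1$ tends to $x_{\rm f}$. It stays in a compact subset of $\mathcal S$, because $\dot T>0$ for small $T$ and $\dot T<0$ for large $T$. By Eq. (3), the matrix in Eq. (5) has negative trace throughout $\mathcal S$, so Bendixson's criterion excludes periodic orbits. The only equilibrium is $x_{\rm f}$. It is a sink, since the determinant there is $3(\beta B+\varepsilon)>0$. The Poincaré–Bendixson theorem gives the convergence, and thus $x_{\rm f}$ is reachable from every state.

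Finally, suppose that a CH or HC protocol ends at $x_{\rm f}$ at a time $t>t_{\rm f}$. The optimal protocol followed by $\chi=1$ is then a different protocol with the same end point at time $t$. This contradicts Proposition 1. ∎

## IV. Trajectories and order of the bangs

We now prove Theorem 1(c). Sufficiency of $\chi_{\min}<1<\chi_{\max}$ follows from part (b). For the remaining statements, assume only that the two NESSs can be connected, and put $\chi_{\rm i}=T_{\rm i}^{3/2}$. By part (a), the optimal protocol takes a value $\chi_1$ on $(0,t_J)$ and a value $\chi_2$ on $(t_J,t_{\rm f})$, with $0<t_J<t_{\rm f}$. For the moment we allow $\chi_1=\chi_2$.

While the driving is constant, the velocity $\dot x$ solves Eq. (5). A jump $\Delta\chi$ of the driving adds $\beta\Delta\chi\,e_1$ to $\dot x$. Since the end points are NESSs,

$$\dot x(0^+)=\beta(\chi_1-\chi_{\rm i})e_1,\qquad \dot x(t_{\rm f}^-)=\beta(\chi_2-1)e_1.$$

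It follows that

$$(\chi_1-\chi_{\rm i})R(t_{\rm f},0)+(\chi_2-\chi_1)R(t_{\rm f},t_J)+(1-\chi_2)R(t_{\rm f},t_{\rm f})=0.\tag{8}$$

The coefficients add up to $1-\chi_{\rm i}\neq0$, so they do not all vanish. By (P3), the first and third vectors are independent, and the second is a combination of them with positive coefficients. Hence the three coefficients in Eq. (8) are non-zero and alternate in sign. In particular $\chi_1\neq\chi_2$, so there is exactly one switching.

Suppose that the protocol is CH. The alternation gives $\chi_{\min}<\chi_{\rm i}$ and $\chi_{\max}>1$. Propagating the velocity forwards from $0$ and backwards from $t_{\rm f}$, we find

$$\dot y(t)=\begin{cases}\beta(\chi_{\min}-\chi_{\rm i})R_y(t,0),&0<t\leq t_J,\\[3pt] -\beta(\chi_{\max}-1)R_y(t_{\rm f},t)/\det\Phi(t_{\rm f},t),&t_J\leq t<t_{\rm f}.\end{cases}$$

Both expressions are negative. Therefore $A>1$ on $(0,t_{\rm f})$, and $T_{\rm i}^p=y(0)>1$. If $\chi_{\min}\geq1$, comparison with the stationary solution $x=(1,1)$ through (P1) and (P2) would give $T(t_{\rm f})>1$. Thus $\chi_{\min}<1$.

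If the protocol is HC, the alternation gives $\chi_{\max}>\chi_{\rm i}$ and $\chi_{\min}<1$. The same argument yields $\dot y>0$, and hence $A<1$, $T_{\rm i}<1$ and $\chi_{\max}>1$. The two cases are exhaustive and are distinguished by the sign of $T_{\rm i}-1$. ∎

## V. Minimum connection time

Consider two NESSs, with $\chi_{\min}<1<\chi_{\max}$. By Theorem 1, the conditions $T(t_{\rm f})=A(t_{\rm f})=1$ for a two-step protocol have exactly one solution $(t_J,t_{\rm f})$, and this solution is the global optimum. Loosening either bound strictly shortens $t_{\rm f}$, because the old optimal protocol remains admissible but is no longer bang-bang.

Reference [7] obtained a square-root law for short connections from the linearised equations. That law is asymptotically exact for the non-linear problem, however far apart the bounds are.

**Corollary 1.** *For fixed $0\leq\chi_{\min}<1<\chi_{\max}<\infty$, as $T_{\rm i}\to1$,*

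$$t_{\rm f}^2\sim\frac{(\chi_{\max}-\chi_{\min})\,|T_{\rm i}-1|}{(\beta B+\varepsilon)(1-\chi_{\min})(\chi_{\max}-1)}.$$

*Proof.* The first step in the proof of Theorem 1(b) shows that $t_{\rm f}\to0$. Along the optimal trajectory $x-x_{\rm f}=O(t_{\rm f})$. Hence $\dot y=O(t_{\rm f})$, so that $y-1$ and $T_{\rm i}-1$ are $O(t_{\rm f}^2)$. Equation (4) now gives

$$\dot T=\beta(\chi-1)+O(t_{\rm f}),\qquad \dot y=q(1)(T-1)+O(t_{\rm f}^2).$$

Up to $O(t_{\rm f}^2)$, the graph of $T-1$ is thus a triangle with base $t_{\rm f}$ and height

$$H=\beta t_{\rm f}\frac{(1-\chi_{\min})(\chi_{\max}-1)}{\chi_{\max}-\chi_{\min}}.$$

Integrating $\dot y$ yields $|T_{\rm i}^p-1|=q(1)Ht_{\rm f}/2+O(t_{\rm f}^3)$. The result follows from $\beta q(1)=2p(\beta B+\varepsilon)$. ∎

## VI. Limits of validity of the bang-bang picture

### A. Inelastic Maxwell molecules

In the inelastic Maxwell gas, the collision direction is uniformly distributed and the collision frequency $\nu$ does not depend on the relative velocity. We make the usual choice $\nu\propto T^{1/2}$. For isotropic distributions, the equations for the second and fourth moments close exactly [13,14]. In scaled variables they are Eq. (1) with

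$$\varepsilon=0,\qquad B=\frac{12d+9-(4d+17)\alpha+3\alpha^2(1-\alpha)}{8(d+2)(1-\alpha)}>1.\tag{9}$$

**Theorem 2.** *Consider Eq. (1) with $\varepsilon=0$ and $B>1$.*

*(a) If $B\geq5/4$, all the conclusions of Theorem 1 hold in the strip $T>0$, $0\leq A<5$.*

*(b) Let $B<5/4$, $\chi_{\min}=0$, $T_{\rm i}\geq(5-4B)^{-1/(2B-2)}$ and $T_{\rm i}^{3/2}\leq\chi_{\max}<\infty$. The optimal connection from the NESS at $T_{\rm i}$ to the target NESS is unique and is not bang-bang. It consists of three windows of positive length, with successive drivings*

$$\chi=0,\qquad \chi=\left(1-\tfrac45B\right)T^{3/2},\qquad \chi=\chi_{\max}.$$

*In the middle window, $A=5$.*

The proof is in Appendix B. For Eq. (9), the condition $B<5/4$ reads

$$2d-11+(6d+3)\alpha+3\alpha^2(1-\alpha)<0.$$

This means $\alpha<\alpha_c$, with $\alpha_c\simeq0.445$ for $d=2$ and $\alpha_c\simeq0.232$ for $d=3$. For example, $d=3$ and $\alpha=0$ give $B=9/8$, and part (b) applies for $T_{\rm i}\geq16$.

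### B. The kinetic equation

We return to hard spheres, with $0<\alpha<1$, and drop the Sonine truncation. In suitable units, the velocity distribution obeys

$$\partial_tf=Q(f,f)+D(t)\Delta_vf,\tag{10}$$

where $D$ is proportional to $\chi$. The collision operator is defined by [15]

$$\int Q(f,f)\,w\,dv=\frac12\iint ff_*|g|\,\langle w'+w_*'-w-w_*\rangle\,dv\,dv_*.\tag{11}$$

Here $g=v-v_*$, and the post-collisional velocities are $V\pm g'/2$, with

$$V=\frac{v+v_*}2,\qquad g'=\frac{1-\alpha}2\,g+\frac{1+\alpha}2\,|g|\sigma.$$

The brackets average over the unit vector $\sigma$, with probability density proportional to $(1-\sigma\cdot g/|g|)^{(3-d)/2}$.

By a *solution* we mean a weak solution, weakly continuous in time, made of probability densities with zero mean and with all moments locally bounded in time. A NESS is a time-independent solution with constant $D>0$. Smooth, rapidly decaying NESSs exist [15]. We do not need uniqueness of NESSs or of solutions.

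The driving is measurable, with $0\leq D(t)\leq D_{\max}$. For $t\leq0$, the gas is in a NESS $f_{\rm i}$ and $D(t)=D_{\rm i}$. For $k\geq0$, define

$$\mathcal L(k,t)=\int f(v,t)e^{k|v|}dv,\qquad \Lambda(k,t)=\int_0^kD(t-u)(k-u)^2du.$$

**Theorem 3.** *For every $\gamma>0$ there is a constant $C=C(\gamma,\alpha,d,D_{\max})$ such that every such solution satisfies*

$$|\ln\mathcal L(k,t)-\Lambda(k,t)|\leq\gamma k^3+C\qquad\text{for all }k\geq0\text{ and all }t.$$

For constant $D$ one has $\Lambda=Dk^3/3$. This corresponds to the steady tail $\ln f\simeq-\frac23D^{-1/2}|v|^{3/2}$ found by van Noije and Ernst [1], whose order $3/2$ was established in Refs. [15,16]. What matters for control is the dependence on the protocol: to leading order, the moment $\mathcal L(k,t)$ records the driving over the last $k$ units of time.

**Theorem 4.** *Let $f_{\rm i}$ and $f_{\rm f}$ be NESSs with different drivings $D_{\rm i},D_{\rm f}\in(0,D_{\max}]$, and let $0<\gamma<1$. There are $t_0$ and $n_0$, independent of the driving $0\leq D(t)\leq D_{\max}$, such that every solution starting from $f_{\rm i}$ has the following properties.*

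*(a) For $t\geq t_0$,*

$$\|f(t)-f_{\rm f}\|_{L^1}\geq\exp\left[-\left(\tfrac23+\gamma\right)D_{\rm f}\,t^3\right].$$

*Moreover, $f(t)\neq f_{\rm f}$ at every finite time.*

*(b) If $n\geq n_0$ and the averages of $|v|^2,|v|^4,\dots,|v|^{2n}$ under $f(t)$ equal those under $f_{\rm f}$, then*

$$t\geq(1-\gamma)\left(\frac{2n}{D_{\rm f}}\right)^{1/3}.$$

The hypothesis in (b) says that the temperature and the Sonine coefficients $a_2,\dots,a_n$ have their target values. Theorems 3 and 4 are proved in Appendices C and D.

## VII. Discussion

Within the hard-sphere first Sonine approximation, the structure found in Ref. [7] does not depend on linear response. The single switching, the order of the bangs and the condition on the bounds hold for all finite bounds and all temperature jumps. Moreover, Proposition 1 gives the extreme values of the kurtosis at a prescribed temperature and a prescribed time. It is the finite-time counterpart of the result of Ref. [9].

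The Maxwell gas shows that these conclusions depend on the actual coefficients. Its equations have the same form and are linear in the driving, yet singular arcs can be optimal. Linearity in the control is therefore not enough to predict bang-bang protocols.

At the kinetic level, the minimum time needed to match $n$ moments diverges with $n$. The leading constants in our lower bounds involve only the target driving. We do not know whether these bounds are attained, nor how many switchings are optimal when three or more moments are prescribed.

## Appendix A: The invariant cone

The numerator in Eq. (2) equals $(1-\alpha)(73+56d+30\alpha^2)+32(d-1)\alpha$. Since $(d-1)\alpha/(1-\alpha)\geq\alpha^2$,

$$B\geq\frac{185+56(d-2)+62\alpha^2}{112+32(d-2)+32\alpha^2}\geq\frac{185}{112}.$$

Also,

$$\varepsilon B=\frac{3(1-2\alpha^2)}{16(3+2d+2\alpha^2)}.$$

This proves Eq. (3), and it follows that $1.96<p<2.04$.

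*Proof of Lemma 1.* As long as $\delta T>0$, put $s=T^{1-p}\delta y/\delta T$. Equations (4) and (5), together with $p(1+\varepsilon)=2$, give

$$\dot s=T^{1/2}\left[q(A)-\ell(A)s+\varepsilon s^2\right]-(p-1)\frac{\beta\chi}{T}s,\tag{A1}$$

where

$$\begin{aligned}q(A)&=(2p+1-A)B+p\varepsilon A\left[\tfrac12+\left(p-\tfrac12\right)A\right],\\ \ell(A)&=2B-\tfrac52+\left(2p-\tfrac12\right)\varepsilon A.\end{aligned}$$

For $0\leq A\leq3$, the second term of $q$ is at most $0.18A$ in absolute value. Hence $0<q\leq5.08B$, and the right-hand side of Eq. (A1) is positive at $s=0$.

At $s=14B$, the driving term is non-positive. If $\varepsilon\geq0$, then $\ell\geq0.8$, and the bracket is at most

$$B\left(5.08-11.2+196\cdot\tfrac3{112}\right)=-0.87B.$$

If $\varepsilon<0$, then $\ell\geq0.8-3.58\cdot3/60>0.6$, and the bracket is at most $B(5.08-8.4)<0$.

These strict inequalities are uniform on bounded time intervals. Therefore $0<s<14B$ for $t>\tau$, as long as $\delta T>0$. With $s$ bounded, the first line of Eq. (5) is a scalar linear equation for $\delta T$ with a locally bounded coefficient. So $\delta T$ never vanishes. ∎

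## Appendix B: The Maxwell gas

We first recall the origin of Eq. (9). For unit mass and noise strength $\xi$, the characteristic function $\varphi(k^2)$ obeys

$$\partial_t\varphi=\nu\left[\langle\varphi(u_1k^2)\varphi(u_2k^2)\rangle-\varphi\right]-\tfrac12\xi^2k^2\varphi.$$

Here $u_1=\frac14(1+\alpha)^2\cos^2\theta$ and $u_2=1-\frac14(1+\alpha)(3-\alpha)\cos^2\theta$. The average is over the unit sphere, so $\langle\cos^2\theta\rangle=1/d$ and $\langle\cos^4\theta\rangle=3/[d(d+2)]$. Insert $\ln\varphi=-Tk^2/2+T^2a_2k^4/8+\cdots$ and put $\mu_j=\langle1-u_1^j-u_2^j\rangle$. This gives

$$\dot T=\xi^2-\nu\mu_1T,\qquad \frac d{dt}(T^2a_2)=\nu T^2\left[\langle(1-u_1-u_2)^2\rangle-\mu_2a_2\right].$$

After scaling, with $y=T^2A$, we obtain

$$\dot T=\chi-T^{3/2},\qquad \dot y=F(T,y)=2B\left(T^{5/2}-T^{1/2}y\right),\tag{B1}$$

where $B=\mu_2/(2\mu_1)$ is given by Eq. (9). Note that

$$\partial_TF=BT^{3/2}(5-A).\tag{B2}$$

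*Proof of Theorem 2(a).* For $B\geq5/4$ and $A\geq0$, we have $\dot A\leq2(B-1)T^{1/2}(5-A)$. So the strips $0\leq A<5$ and $0\leq A\leq5$ are both invariant. The equation for $\delta T$ decouples and preserves its sign. By Eq. (B2), the equation for $\delta y$ has a positive source when $\delta T>0$ and $A<5$. Lemma 1 therefore holds in the strip $0\leq A<5$. The arguments of Secs. III and IV apply unchanged, with the closed strip used in the Poincaré–Bendixson step. ∎

*Proof of Theorem 2(b).* We first construct the trajectory. With $\chi=0$, Eq. (1) gives

$$B-(B-1)A=(T/T_{\rm i})^{2B-2}.$$

Thus $A$ increases to $5$ in finite time, at the temperature $T_1=T_{\rm i}(5-4B)^{1/(2B-2)}\geq1$.

Next, integrate backwards from the target with $\chi=\chi_{\max}>1$. The temperature decreases and would reach zero in finite time. For $T\leq1$ and $A\geq1$, Eq. (1) gives $\dot A<0$. So $A$ and $y$ both increase backwards in time, and $A\geq T^{-2}$. Hence $A$ reaches $5$ at some temperature $T_2<1$.

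The driving $\chi=(1-4B/5)T^{3/2}$ keeps $A=5$ and gives $\dot T=-\frac45BT^{3/2}$. It takes $T_1$ to $T_2$ in a finite positive time, and it lies strictly between the bounds. Let $(T_*,y_*)$ be the trajectory formed by the three arcs, and let $t_*$ be its duration.

Now take any protocol that reaches the target no later than $t_*$. Extend it with $\chi=1$ up to $t_*$, and call its trajectory $(T,y)$. Scalar comparison in Eq. (B1), forwards from $0$, gives $T\geq T_*$ in the first window. Comparison backwards from $t_*$ gives $T\geq T_*$ in the last window.

By Eq. (B2), $F(\cdot,y_*)$ has a unique minimum at $\sqrt{y_*/5}$ and increases strictly beyond it. We have $T_*\geq\sqrt{y_*/5}$ in the outer windows, with equality in the middle one. Hence

$$G=F(T,y_*)-F(T_*,y_*)\geq0$$

throughout, with equality only where $T=T_*$. The difference $z=y-y_*$ satisfies

$$\dot z=-2BT^{1/2}z+G,\qquad z(0)=z(t_*)=0.$$

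It follows that $G\equiv0$. So $T\equiv T_*$ and the two protocols coincide. Since $\chi_{\max}\neq1$, the extension was empty, and $t_*$ is the minimum time. ∎

## Appendix C: Exponential moments

We prove Theorem 3. The upper bound uses angular averaging of the Povzner type [15,16] and partial sums of the exponential series [17]. We combine them with a weight adapted to the protocol.

Write $M_j=\int f|v|^jdv$. The energy balance and Jensen's inequality give, as in Ref. [15],

$$\dot M_2\leq2dD_{\max}-cM_3,\qquad M_3\geq M_2^{3/2},$$

with $c=c(\alpha,d)>0$. Since the gas is stationary for $t\leq0$,

$$M_2(t)\leq C,\qquad\int_t^{t+1}M_3\,ds\leq C\qquad\text{for all }t.\tag{C1}$$

### 1. The weight

Fix $0<\delta\leq1/2$, and let $a\geq1$ be a large parameter. Constants $C$ may depend on $\delta,\alpha,d,D_{\max}$, but not on $a$, on the protocol, or on the integer $N$ introduced below. For $x\geq0$, define

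$$S(x,t)=\max_{k\geq0}\left[kx-ak^2-\Lambda(k,t)\right].$$

Then $S$ is convex and increasing in $x$, and $0\leq S\leq x^2/(4a)$.

The ratio

$$\frac{\Lambda(k,t)}{k^2}=\int_0^kD(t-u)\left(1-\frac uk\right)^2du$$

is non-decreasing in $k$. Substituting $k=xk'$ in the maximum shows that $S/x^2$ is non-increasing in $x$. Consequently,

$$S\left(\sqrt{x^2+x_*^2},t\right)\leq S(x,t)+S(x_*,t).\tag{C2}$$

The function $\Lambda$ is $C^2$ and convex in $k$, with $0\leq\partial_k\Lambda\leq D_{\max}k^2$. The maximiser $k=\partial_xS$ solves $x=2ak+\partial_k\Lambda$. It vanishes at $x=0$ and satisfies $0<\partial_xk\leq1/(2a)$. Hence $S(|v|,t)$ is $C^2$ in $v$, and $\Delta_vS\leq d/(2a)$.

Finally, $\Lambda$ is Lipschitz in $t$, with $\partial_t\Lambda=D(t)k^2-\partial_k\Lambda$ for almost every $t$. Since $\partial_tS=-\partial_t\Lambda$ at the maximiser,

$$\partial_tS+D(t)(\partial_xS)^2=\partial_k\Lambda\leq\min\left\{x,\frac{D_{\max}x^2}{4a^2}\right\}.\tag{C3}$$

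Put

$$\psi=(1-\delta)S,\qquad E_N(z)=\sum_{j=0}^N\frac{z^j}{j!},\qquad U=E_N\big(\psi(|v|,t)\big)-1.$$

The function $U$ and the derivatives that we use grow polynomially, so $U$ is an admissible test function. From $E_{N-2}\leq E_{N-1}\leq E_N$ and Eq. (C3),

$$\partial_tU+D\Delta_vU\leq(1+U)\left[(1-\delta)\partial_k\Lambda+\frac Ca\right]\leq(1-\delta)|v|U+\frac Ca\left(1+|v|^2+U\right).\tag{C4}$$

### 2. The collision term

Let $\eta=\delta/4$ and $Z=|v|^2+|v_*|^2$. We have $|g'|\leq|g|$ and $|V||g|\leq Z/2$. So both post-collisional squared speeds are at most $Z/2+|V\cdot g'|\leq Z$.

If $|V\cdot\sigma|\leq(1-\rho)|V|$, then $|V\cdot g'|\leq(1-\rho/2)Z/2$. Both speeds are then at most $\theta\sqrt Z$, with $\theta=(1-\rho/4)^{1/2}<1$. The angular density is integrable. We can therefore fix $\rho>0$ so that the two excluded caps have total probability at most $\eta/4$, uniformly in $v$ and $v_*$.

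Put $z=\psi(\sqrt Z,t)\leq Z/(4a)$. Convexity gives $\psi(\theta\sqrt Z,t)\leq\theta z$, and hence

$$\langle U'+U_*'\rangle\leq\frac\eta2\left[E_N(z)-1\right]+2\left[E_N(\theta z)-1\right].$$

Choose $N_0\geq2$ with $2\theta^{N_0}\leq\eta/4$, and let $N\geq N_0$. In the last term, the powers $j\geq N_0$ contribute at most $\frac\eta4[E_N(z)-1]$. The lower powers contribute at most $\frac\eta4z^{N_0}/N_0!+Cz$. By Eq. (C2) and the inequality $E_N(z_1+z_2)\leq E_N(z_1)E_N(z_2)$, we get

$$\langle U'+U_*'\rangle\leq\eta\,(U+U_*+UU_*)+CZ/a.$$

Let $I=\int fU\,dv$ and $J=\int f|v|U\,dv$. The mean velocity vanishes, so $\int f_*|g|\,dv_*\geq|v|$. Using also $|g|\leq|v|+|v_*|$ in Eq. (11), we obtain

$$\int Q(f,f)\,U\,dv\leq-(1-\eta-\eta I)J+CM_3/a.\tag{C5}$$

### 3. The upper bound

Since $U\leq1/a$ for $|v|\leq1$, we have $I\leq J+1/a$. Equations (C4) and (C5) then give

$$\dot I\leq-\frac\delta2I+\frac Ca(1+M_3)\qquad\text{whenever }I\leq1.\tag{C6}$$

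For $t\leq0$, $I$ is constant in time. There Eq. (C6) says that $I\leq1$ implies $I\leq C_1/a$. For fixed $N$, this stationary value of $I$ is continuous in $a$ and tends to zero as $a\to\infty$. It cannot equal $1$ when $a>C_1$. Hence $I(0)\leq C_1/a$ for all $a>\max\{1,C_1\}$.

For $t\geq0$, Eqs. (C1) and (C6) give $I(t)\leq C_2/a$ as long as $I$ has stayed below $1$. Fix $a>\max\{1,C_1,C_2\}$, a choice that does not depend on $N$. Then $I<1$ at all times. Letting $N\to\infty$,

$$\int fe^{(1-\delta)S}dv\leq2.$$

Now evaluate the bracket that defines $S$ at $k/(1-\delta)$. This gives

$$\ln\mathcal L(k,t)\leq\Lambda(k,t)+\frac{D_{\max}}3\left[(1-\delta)^{-3}-1\right]k^3+2ak^2+\ln2.$$

Since $\delta$ is arbitrary, this is the upper bound in Theorem 3.

### 4. The lower bound

Every exponential moment is now bounded uniformly in time. A cut-off argument thus allows test functions of exponential growth. For $t-k\leq s\leq t$, put $\kappa(s)=k-t+s$ and

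$$w=\exp\left[\kappa(s)\sqrt{|v|^2+\omega^2}\right],\qquad\omega>0.$$

Then $\partial_sw\geq|v|w$ and $\Delta_vw\geq\kappa^2|v|^2w/(|v|^2+\omega^2)$. Discarding the gain term,

$$\int Q(f,f)\,w\,dv\geq-\int f\,(|v|+M_1)\,w\,dv.$$

The terms in $|v|w$ cancel. Letting $\omega\to0$, we obtain, in the sense of distributions,

$$\frac d{ds}\mathcal L(\kappa(s),s)\geq\left[D(s)\kappa(s)^2-M_1\right]\mathcal L(\kappa(s),s).$$

Since $\mathcal L(0,t-k)=1$ and $M_1\leq C$, integration gives $\ln\mathcal L(k,t)\geq\Lambda(k,t)-Ck$. ∎

## Appendix D: Speed limits

We prove Theorem 4. Consider a sequence of solutions $f^j$ with drivings $D^j$, together with times $t_j\leq\tau L_j$, where $\tau>0$ is fixed and $L_j\to\infty$. Along a subsequence, $D^j(t_j-L_ju)$ converges weak-$*$ to a function $\bar D(u)$, which equals $D_{\rm i}$ for $u>\tau$. By Theorem 3,

$$L_j^{-3}\ln\mathcal L^j(\kappa L_j,t_j)\to\lambda(\kappa)=\int_0^\kappa\bar D(u)(\kappa-u)^2du.$$

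For the target NESS, the corresponding limit is $\lambda_{\rm f}(\kappa)=D_{\rm f}\kappa^3/3$.

Both functions are $C^1$, and their third derivatives differ on $(\tau,\infty)$. Hence

$$\kappa_0=\inf\{\kappa\geq0:\lambda(\kappa)\neq\lambda_{\rm f}(\kappa)\}\leq\tau.$$

At $\kappa_0$, both functions have derivative $D_{\rm f}\kappa_0^2$. Given $\omega>0$, we can therefore choose $\kappa>\kappa_0$ and $x>0$ such that

$$\lambda(\kappa)\neq\lambda_{\rm f}(\kappa),\qquad x>\max\{\lambda'(\kappa),\lambda_{\rm f}'(\kappa)\},\qquad\kappa x\leq D_{\rm f}\kappa_0^3+\omega.\tag{D1}$$

We omit the index $j$ from now on.

*Proof of (a).* Suppose that the bound fails along a sequence with $t\to\infty$. Take $L=t$, $\tau=1$ and $\omega<\gamma D_{\rm f}$. For $\kappa'>\kappa$,

$$\int_{|v|>xL^2}fe^{\kappa L|v|}dv\leq\exp\left\{L^3\left[\lambda(\kappa')-(\kappa'-\kappa)x+o(1)\right]\right\}.$$

By Eq. (D1), this is exponentially smaller than $\mathcal L(\kappa L,t)$ if $\kappa'$ is close to $\kappa$. The same holds for $f_{\rm f}$.

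Thus the integrals of $e^{\kappa L|v|}$ over $|v|\leq xL^2$, against $f(t)$ and against $f_{\rm f}$, have the distinct exponential rates $\lambda(\kappa)$ and $\lambda_{\rm f}(\kappa)$. The modulus of their difference is at least $\exp\{L^3[\lambda_{\rm f}(\kappa)-o(1)]\}$. It is also at most $e^{\kappa xL^3}\|f(t)-f_{\rm f}\|_{L^1}$. Therefore

$$\liminf t^{-3}\ln\|f(t)-f_{\rm f}\|_{L^1}\geq\lambda_{\rm f}(\kappa)-\kappa x\geq-\tfrac23D_{\rm f}\kappa_0^3-\omega>-\left(\tfrac23+\gamma\right)D_{\rm f},$$

a contradiction. If $f_{\rm f}$ were reached at a finite time, we could continue the solution as $f_{\rm f}$ with $D=D_{\rm f}$. This would violate the bound just proved. ∎

*Proof of (b).* Suppose that the statement fails along a sequence with $n\to\infty$. Take $L=(2n/D_{\rm f})^{1/3}$ and $\tau=1-\gamma$. Since $\kappa_0<1$, we can choose $\omega$ in Eq. (D1) so that $\kappa x<D_{\rm f}$.

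The integral $\int f\cosh(\kappa L|v|)\,dv$ lies between $\frac12\mathcal L(\kappa L,t)$ and $\mathcal L(\kappa L,t)$. Expand it in even moments. For $\kappa'>\kappa$, the terms of degree above $2n$ add up to at most

$$\left(\frac\kappa{\kappa'}\right)^{2n}\mathcal L(\kappa'L,t)=\exp\left\{L^3\left[\lambda(\kappa')-D_{\rm f}\ln\frac{\kappa'}\kappa+o(1)\right]\right\}.$$

Because $\lambda'(\kappa)<x<D_{\rm f}/\kappa$, this remainder is exponentially negligible for $\kappa'$ close to $\kappa$. The sum of the terms of degree at most $2n$ therefore has exponential rate $\lambda(\kappa)$. By the same argument, the corresponding sum for $f_{\rm f}$ has rate $\lambda_{\rm f}(\kappa)$. The two sums are equal by hypothesis, which contradicts Eq. (D1). ∎

## References

[1] T. P. C. van Noije and M. H. Ernst, Velocity distributions in homogeneous granular fluids: the free and the heated case, Granular Matter **1**, 57 (1998).

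[2] J. M. Montanero and A. Santos, Computer simulation of uniformly heated granular fluids, Granular Matter **2**, 53 (2000).

[3] M. I. García de Soria, P. Maynar, and E. Trizac, Universal reference state in a driven homogeneous granular gas, Phys. Rev. E **85**, 051301 (2012).

[4] A. Prados and E. Trizac, Kovacs-like memory effect in driven granular gases, Phys. Rev. Lett. **112**, 198001 (2014).

[5] D. Guéry-Odelin, C. Jarzynski, C. A. Plata, A. Prados, and E. Trizac, Driving rapidly while remaining in control: classical shortcuts from Hamiltonian to stochastic dynamics, Rep. Prog. Phys. **86**, 035902 (2023).

[6] A. Prados, Optimizing the relaxation route with optimal control, Phys. Rev. Research **3**, 023128 (2021).

[7] N. Ruiz-Pino and A. Prados, Optimal control of uniformly heated granular fluids in linear response, arXiv:2112.02652 (2021).

[8] L. S. Pontryagin, *Mathematical Theory of Optimal Processes* (CRC Press, 1987).

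[9] C. Ríos-Monje, A. Patrón-Castro, C. A. Plata, B. Sánchez-Rey, and A. Prados, Optimal preparation and reachable-state constraints in the Mpemba effect, arXiv:2607.12955 (2026).

[10] U. Boscain and B. Piccoli, *Optimal Syntheses for Control Systems on 2-D Manifolds* (Springer, 2004).

[11] D. Angeli and E. D. Sontag, Monotone control systems, IEEE Trans. Autom. Control **48**, 1684 (2003).

[12] F. Forni and R. Sepulchre, Differentially positive systems, IEEE Trans. Autom. Control **61**, 346 (2016).

[13] A. Santos, Transport coefficients of $d$-dimensional inelastic Maxwell models, Physica A **321**, 442 (2003).

[14] V. Garzó and A. Santos, Third and fourth degree collisional moments for inelastic Maxwell models, J. Phys. A **40**, 14927 (2007).

[15] I. M. Gamba, V. Panferov, and C. Villani, On the Boltzmann equation for diffusively excited granular media, Commun. Math. Phys. **246**, 503 (2004).

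[16] A. V. Bobylev, I. M. Gamba, and V. A. Panferov, Moment inequalities and high-energy tails for Boltzmann equations with inelastic interactions, J. Stat. Phys. **116**, 1651 (2004).

[17] R. Alonso, J. A. Cañizo, I. Gamba, and C. Mouhot, A new approach to the creation and propagation of exponential moments in the Boltzmann equation, Commun. Partial Differ. Equ. **38**, 155 (2013).
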